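\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\kmpp}{$k$-means++\xspace}
\newcommand{\urn}{\textsc{UrnSampling}\xspace}

\title{Fast $k$-means++ via Sampling Without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen-Addad, Lattanzi, Norouzi-Fard, Sohler and Svensson proved that \kmpp seeding can be simulated in near-linear time, with a constant-factor error in each sampling probability and an $O(\log k)$ approximation guarantee. We give a simpler proof of their theorem by means of a simpler algorithm. It draws (point, radius) pairs with fixed weights, without replacement, and opens a point whenever hashing finds no center within the radius. It needs no tree embedding, no weight updates and no nearest neighbor queries, and it meets all the original bounds.
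\end{abstract}

\section{Introduction}

The $k$-means problem asks, for $n$ points in $\mathbb{R}^d$, for $k$ centers that minimize the total squared distance from the points to their nearest centers. The standard way to choose initial centers is \kmpp~\cite{AV}. It starts from a uniformly random point and repeatedly adds a point drawn from the $D^2$-distribution, which weighs each point by its squared distance to the centers chosen so far. This gives an $O(\log k)$-approximation in expectation, but takes $\Theta(ndk)$ time.

Cohen-Addad et al.~\cite[Theorem 5.4]{CLNSS} showed how to avoid the product $nk$. For any constant $c>1$, with probability at least $1-1/n$, their algorithm samples within a factor $c^2$ of the $D^2$-distribution, is an $O(c^6\log k)$-approximation in expectation, and has expected running time
\begin{equation}\label{eq:old}
O\Big(n\log(d\Delta)(d+\log n)+kc^2d^3\log(\Delta)\,(n\log\Delta)^{O(1/c^2)}\Big),
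\end{equation}
where $\Delta$ is the aspect ratio of the input. They embed the points into three random trees and maintain the $D^2$-distribution of the tree distances in a fourth tree. They then correct each sample with an acceptance probability, computed from an approximate nearest neighbor structure that is modified to be monotone under insertions.

We know of no other proof of the full statement. Shah, Agrawal and Jaiswal~\cite{SAJ} replace the trees by a fixed proposal distribution and improve $c^6$ to $c^4$, but their time bound grows with the ratio of the $1$-means cost to the $k$-means cost. The analyses of noisy \kmpp~\cite{BERS,GOR,Shah} bound the cost of approximate sampling but do not provide a sampler. Greedy and local search methods reach constant approximation factors in almost-linear time~\cite{DS,JJLL}, but do not simulate the $D^2$-distribution.

\paragraph{Our contribution}
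We prove the theorem of~\cite{CLNSS} by replacing their sampler with one that has much less to analyze.
\begin{itemize}
\item Our algorithm has the same success probability and the same factor $c^2$. Its running time is within~\eqref{eq:old}, and its approximation ratio is $8c^4(\ln k+2)$. See Theorem~\ref{thm:main}.
\item The proof of the theorem uses one outside result, the hash family of Andoni and Indyk~\cite{AI}, on which~\cite{CLNSS} also relies.
\end{itemize}

The idea is that the $D^2$-distribution need not be maintained at all. Give each point $x$ one \emph{ticket} $(x,r)$ for each power of two $r$, with a fixed weight proportional to $r^2$. The ticket dies when a center opens within distance about $r$ of $x$. The live tickets of $x$ then weigh about as much as the squared distance from $x$ to the centers. A dead ticket never revives, so it can be thrown away when drawn. Thus all $k$ rounds of \kmpp become a single pass through the tickets, in weighted random order, with one yes/no test per ticket. The number of rejections is at most the number of tickets, and monotonicity is automatic.

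Several ingredients come from earlier work. Weighted sampling without replacement and exponential clocks were applied to \kmpp in~\cite{MRS,Raff}, on points whose weights must be updated. Balls of geometrically growing radii, tested by hashing and each discarded once, appear in the version of the Mettu--Plaxton greedy algorithm~\cite{MP} due to Dupr\'e la Tour and Saulpic~\cite{DS}. Hashing at every scale is used for dynamic $D^2$-sampling in~\cite{BCFJJL}. From~\cite{CLNSS} we take two observations: three independent random shifts control squared distances, and monotone weights preserve the \kmpp analysis. Our proof of the approximation ratio condenses the arguments of~\cite{AV,Das,BERS}. What is new, to our knowledge, is the simulation of \kmpp by one pass through tickets of fixed weight.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.}
Let $P\subseteq\mathbb{R}^d$ be a set of $n\ge2$ points and let $1\le k\le n$. Write $\dist(x,S)=\min_{s\in S}\|x-s\|_2$ and $\Phi(A,S)=\sum_{x\in A}\dist(x,S)^2$. Let $\OPT_k(A)$ be the minimum of $\Phi(A,S)$ over all sets $S$ of $k$ points in $\mathbb{R}^d$. We use unit-cost real arithmetic with rounding, and hash tables whose operations take expected time linear in the length of the key.

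As in~\cite{CLNSS}, the algorithm is given $\Delta$, an upper bound on the ratio of the largest to the smallest distance in $P$. We take $\Delta\ge2$. In $O(nd)$ time we rescale $P$ so that the largest distance from its first point equals $\Delta$. All distances between distinct points then lie in $[1,2\Delta]$. Put
\[
R=\{1,2,4,\dots\}\cap[1,2\Delta],\qquad N=n|R|=O(n\log\Delta),\qquad a=c/3 .
\]
Until Theorem~\ref{thm:main} we assume that $c\ge9$ and that $N$ exceeds a constant depending on $c$. In the other cases plain \kmpp is already fast enough.

\paragraph{Locality-sensitive hashing.}
We use the following result, in which $o(1)$ refers to $N\to\infty$.

\begin{theorem}[Andoni and Indyk~\cite{AI}]\label{thm:AI}
Fix $a>1$. For all large $N$, all $d$ and all $r>0$, there are a number $p\in[1/N,1/2]$ and a random function $h$ on $\mathbb{R}^d$, which can be sampled and evaluated in time $dN^{o(1)}$, such that $\Pr[h(x)=h(y)]$ is at most $p$ when $\|x-y\|_2\ge r$, and at least $p^{1/a^2+o(1)}$ when $\|x-y\|_2\le r/a$.
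\end{theorem}

The usual amplification~\cite{IM} makes this hold for all pairs at once. The proof is in Appendix~\ref{app:tickets}.

\begin{lemma}\label{lem:keys}
For some $T=dN^{O(1/c^2)}$, after $O(|R|T)$ time of randomized preprocessing, each pair $(x,r)\in P\times R$ has a fixed list of \emph{keys}, labeled by $r$ and computable in time $T$. With probability at least $1-1/n$, for all $x,y\in P$ and $r\in R$, the pairs $(x,r)$ and $(y,r)$ share a key if $\|x-y\|_2\le r/a$, and share none if $\|x-y\|_2\ge r$.
\end{lemma}

In this event we say that the preprocessing \emph{succeeds}. From now on we fix a successful outcome. All probabilities are over the remaining random choices.

\section{Tickets}\label{sec:tickets}

A \emph{ticket} is a pair $(x,r)\in P\times R$, and its \emph{weight} is $4r^2$. Given centers $S\subseteq P$, the ticket is \emph{dead} if it shares a key with $(s,r)$ for some $s\in S$, and \emph{live} otherwise. Let $w_S(x)$ be the total weight of the live tickets of $x$, and let $w_S(A)=\sum_{x\in A}w_S(x)$. By definition, $w_S(x)$ can only decrease as $S$ grows. The algorithm never computes these totals.

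\begin{lemma}\label{lem:weights}
If $S\neq\emptyset$, then $\dist(x,S)^2\le w_S(x)\le c^2\dist(x,S)^2$ for all $x\in P$.
\end{lemma}

Computing the keys of all tickets takes time $dN^{1+O(1/c^2)}$, which is already near-linear. To reach the finer bound~\eqref{eq:old}, we add a cheap test that recognizes most dead tickets. For each $r\in R$, take three grids of side $r/(a\sqrt d)$, each shifted independently and uniformly at random. The \emph{cells} of $(x,r)$ are the three cells of these grids that contain $x$. A ticket $(x,r)$ is \emph{blocked} if it shares a cell with $(s,r)$ for some $s\in S$.

\begin{lemma}\label{lem:cells}
Every blocked ticket is dead. For fixed $S\ne\emptyset$ and $x\in P$, the expected total weight of the unblocked tickets of $x$ is at most $2c^2d^2\dist(x,S)^2$.
\end{lemma}

Both lemmas come down to summing a geometric series; see Appendix~\ref{app:tickets}.

\section{\urn Algorithm}\label{sec:alg}

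Algorithm~\ref{alg:urn} draws tickets without replacement and opens the point of every live ticket it meets. It stores the marked cells and keys in a hash table.

\begin{algorithm}[ht]
\caption{\urn}\label{alg:urn}
\begin{algorithmic}[1]
\REQUIRE Points $P$, number of centers $k$.
\STATE Sample the hash functions and the grids. Put all $N$ tickets in an urn and set $S\leftarrow\emptyset$.
\WHILE{$|S|<k$ and the urn is not empty}
\STATE Remove a ticket $(x,r)$ from the urn, chosen with probability proportional to its weight.
\STATE If a cell of $(x,r)$ is marked, go to the next iteration.
\STATE If a key of $(x,r)$ is marked, go to the next iteration.
\STATE Add $x$ to $S$, and mark the cells and keys of $(x,r')$ for every $r'\in R$.
\ENDWHILE
\ENSURE $S$
\end{algorithmic}
\end{algorithm}

Every live ticket is still in the urn, and the first one drawn supplies the next center. This determines the distribution of that center. Together with Lemma~\ref{lem:cells}, it also limits how often the expensive test on Line~5 is reached. The next two lemmas are proved in Appendix~\ref{app:alg}.

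\begin{lemma}\label{lem:law}
The sequence of drawn tickets is independent of the grids. Given the draws so far, with $|S|<k$, the next center is $x$ with probability $w_S(x)/w_S(P)$. In particular, the first center is uniform.
\end{lemma}

\begin{lemma}\label{lem:tests}
In expectation, Line~5 is executed at most $2c^2d^2k$ times.
\end{lemma}

The cost of the solution depends only on two properties of the weights. The following lemma is proved in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
Let $\alpha\ge1$. Suppose that weights $w_S(x)$, defined for nonempty $S\subseteq P$, do not increase as $S$ grows and satisfy $\dist(x,S)^2\le w_S(x)\le\alpha\dist(x,S)^2$. Choose one center uniformly, and each further center with probability proportional to its current weight. Then the first $k$ centers have expected cost at most $8\alpha^2(\ln k+2)\OPT_k(P)$.
\end{lemma}

These lemmas give the main theorem; see Appendix~\ref{app:main}.

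\begin{theorem}\label{thm:main}
For every constant $c>1$ there is a seeding algorithm whose preprocessing succeeds with probability at least $1-1/n$, and which has the following properties whenever it does.
\begin{enumerate}
\item[(i)] The first center is uniform. Given the current centers $S\neq\emptyset$, the probability that the next center is $x$ lies between $c^{-2}$ and $c^2$ times $\dist(x,S)^2/\Phi(P,S)$.
\item[(ii)] The expected running time is
\[
O\Big(n\log(\Delta)(d+\log n)+kd\,(c^2d^2+\log\Delta)\,(n\log\Delta)^{O(1/c^2)}\Big),
\]
and hence within~\eqref{eq:old}.
\item[(iii)] The expected cost of the output is at most $8c^4(\ln k+2)\OPT_k(P)$.
\end{enumerate}
\end{theorem}

A random projection then recovers~\cite[Corollary 5.5]{CLNSS}. Here $\widetilde O$ hides factors polylogarithmic in $n$.

\begin{corollary}\label{cor:main}
For every constant $\varepsilon>0$ there is an algorithm that, with probability at least $1-2/n$ over its preprocessing, orders $P$ in expected time $\widetilde O(nd+(n\log\Delta)^{1+\varepsilon})$ so that, for every $k$, the first $k$ points are an $O_\varepsilon(\log k)$-approximation in expectation.
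\end{corollary}

\section{Conclusions}
Splitting squared distances into tickets of fixed weight turns \kmpp into sampling without replacement. Near-linear running time then requires only an approximate test of whether some center lies within a given radius. Our aim was a simpler proof, and we have not evaluated the algorithm experimentally.

\begin{thebibliography}{99}
\bibitem{AI} A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In \emph{FOCS}, 2006.
\bibitem{AV} D. Arthur and S. Vassilvitskii. $k$-means++: the advantages of careful seeding. In \emph{SODA}, 2007.
\bibitem{BERS} A. Bhattacharya, J. Eube, H. R\"oglin and M. Schmidt. Noisy, greedy and not so greedy $k$-means++. In \emph{ESA}, 2020.
\bibitem{BCFJJL} S. Bhattacharya, M. Costa, E. Farokhnejad, S. H.-C. Jiang, Y. Jin and J. Lou. Fully dynamic Euclidean $k$-means. arXiv:2507.11256.
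\bibitem{CLNSS} V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler and O. Svensson. Fast and accurate $k$-means++ via rejection sampling. In \emph{NeurIPS}, 2020. arXiv:2012.11891.
\bibitem{Das} S. Dasgupta. Lecture 3: Algorithms for $k$-means clustering. Lecture notes, 2013.
\bibitem{DS} M. Dupr\'e la Tour and D. Saulpic. Faster and simpler greedy algorithm for $k$-median and $k$-means. arXiv:2407.11217.
\bibitem{GOR} C. Grunau, A. A. \"Oz\"udo\u{g}ru and V. Rozho\v{n}. Noisy $k$-means++ revisited. In \emph{ESA}, 2023.
\bibitem{IM} P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In \emph{STOC}, 1998.
\bibitem{JJLL} S. H.-C. Jiang, Y. Jin, J. Lou and P. Lu. Local search for clustering in almost-linear time. arXiv:2504.03513.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics} 26, 1984.
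\bibitem{MRS} K. Makarychev, A. Reddy and L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. In \emph{NeurIPS}, 2020.
\bibitem{MP} R. R. Mettu and C. G. Plaxton. The online median problem. \emph{SIAM Journal on Computing} 32(3), 2003.
\bibitem{Raff} E. Raff. Exact acceleration of $K$-means++ and $K$-means$\|$. In \emph{IJCAI}, 2021.
\bibitem{Shah} P. Shah. Noisy $k$-means++ is not too noisy. arXiv:2608.02318.
\bibitem{SAJ} P. Shah, S. Agrawal and R. Jaiswal. Fast $k$-means seeding under the manifold hypothesis. arXiv:2602.01104.
\end{thebibliography}

\appendix

\section{Proofs Omitted from Sections~\ref{sec:prelim} and~\ref{sec:tickets}}\label{app:tickets}

\begin{proof}[Proof of Lemma~\ref{lem:keys}]
For each $r\in R$, take $p$ and $h$ from Theorem~\ref{thm:AI}. Let $m$ be the least integer with $p^m\le N^{-5}$, so that $m=O(\log N)$ and $p^m\ge N^{-6}$. Let $\ell=\lceil N^{7/a^2}\rceil$, which is at most $N$ because $a\ge3$. For $i=1,\dots,\ell$, the $i$th key of $(x,r)$ is $(r,i,h_1(x),\dots,h_m(x))$, where the $h_j$ are independent copies of $h$, sampled afresh for each $(r,i)$. This gives $T=\ell m\,dN^{o(1)}=dN^{O(1/c^2)}$.

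Points at distance at least $r$ share a key labeled $r$ with probability at most $\ell N^{-5}\le N^{-4}$. Points at distance at most $r/a$ share none with probability at most $\exp(-\ell N^{-6/a^2-o(1)})\le N^{-4}$. A union bound over the at most $N^2$ triples $(x,y,r)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $D=\dist(x,S)$. A live ticket $(x,r)$ has $r<aD$, so $w_S(x)\le4\cdot\frac43(aD)^2\le c^2D^2$. If $D>0$, then $D\in[1,2\Delta]$, so some $r\in R$ satisfies $D/2<r\le D$. The ticket $(x,r)$ is live and weighs more than $D^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
A cell for radius $r$ has diameter $r/a$, so tickets that share a cell share a key.

Now let $s$ be the center nearest to $x$, and put $\theta=ad\,\|x-s\|_2$. By a union bound over the coordinates, one grid for radius $r$ separates $x$ from $s$ with probability at most $\|x-s\|_1\,a\sqrt d/r\le\theta/r$. If $(x,r)$ is unblocked, then all three grids separate them. So the expected weight is at most
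\[
\sum_{r\in R,\ r\le\theta}4r^2+\sum_{r\in R,\ r>\theta}4r^2(\theta/r)^3\le\tfrac{16}{3}\theta^2+8\theta^2\le2c^2d^2\dist(x,S)^2.\qedhere
\]
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Blocked tickets are dead, so a drawn ticket reaches Line~6 exactly when it is live. The grids therefore affect neither the draws nor the centers.

A drawn ticket is dead by the end of its iteration, and it stays dead. Hence the urn contains all live tickets. There is at least one: all tickets are live if $S=\emptyset$, and otherwise we apply Lemma~\ref{lem:weights} to a point outside $S$. The set of live tickets does not change until one of them is drawn. Conditioned on being live, a drawn ticket is distributed over this set in proportion to weight, so it belongs to $x$ with probability $w_S(x)/w_S(P)$. Finally, $w_\emptyset(x)$ is the same for all $x$.
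\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Split the run into $k$ phases, each ending when a center opens. The first phase has one draw. For a later phase, condition on all earlier draws, which fixes $S$. A ticket $(x,r)$ still in the urn is drawn in this phase only if it precedes every live ticket other than itself. This has probability at most $4r^2/w_S(P)$. The ticket then reaches Line~5 only if it is unblocked. That event depends only on the grids, which are independent of the draws by Lemma~\ref{lem:law}. Summing over the tickets and using Lemmas~\ref{lem:cells} and~\ref{lem:weights}, the expected number of executions in the phase is at most $2c^2d^2\,\Phi(P,S)/w_S(P)\le2c^2d^2$.
\end{proof}

\section{\urn Algorithm Analysis}

\subsection{Approximation Guarantee}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $S_t=\{s_1,\dots,s_t\}$ be the first $t$ centers, and write $w_t=w_{S_t}$. Fix an optimal partition of $P$ into $k$ nonempty clusters, and call a cluster \emph{covered} once it contains a center. At time $t$, let $H_t$ and $U_t$ be the unions of the covered and the uncovered clusters, and let $u_t\ge k-t$ be the number of uncovered clusters.

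\emph{Covered clusters.}
Expanding squares around the mean of a cluster $A$ gives $\sum_{s\in A}\Phi(A,\{s\})=2|A|\OPT_1(A)$. So if the first center falls in $A$, the expected cost of $A$ is $2\OPT_1(A)$.

Suppose instead that $A$ is first covered by a center $s$ added to $S\ne\emptyset$. Put $y=\Phi(A,S)>0$ and $z_s=\Phi(A,\{s\})$. Averaging $\dist(s,S)^2\le2\dist(x,S)^2+2\|x-s\|_2^2$ over $x\in A$ shows that each $s\in A$ has conditional probability
\[
\frac{w_S(s)}{w_S(A)}\le\frac{\alpha\dist(s,S)^2}{y}\le\frac{2\alpha(y+z_s)}{|A|\,y}.
\]
The new cost of $A$ is at most $\min(y,z_s)$, and $(y+z_s)\min(y,z_s)\le2yz_s$. Its expectation is therefore at most $\frac{4\alpha}{|A|}\sum_{s\in A}z_s=8\alpha\OPT_1(A)$. Later centers can only lower this cost. Summing over the clusters gives, for every $t$,
\begin{equation}\label{eq:covered}
\EE[\Phi(H_t,S_t)]\le8\alpha\OPT_k(P).
\end{equation}

\emph{Uncovered clusters.}
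Let $\mu_t=w_t(U_t)/u_t$ be their average weight, with $\mu_t=0$ if $u_t=0$. We claim that $(\mu_t)_{t\ge1}$ is a supermartingale. If $s_{t+1}\in H_t$, then $\mu_{t+1}\le\mu_t$, because weights do not increase. Given that $s_{t+1}\in U_t$, the newly covered cluster has expected $w_t$-weight $\sum_A w_t(A)^2/\sum_A w_t(A)$, where $A$ ranges over the uncovered clusters. This is at least $\mu_t$ by Cauchy--Schwarz. So the expectation of $\mu_{t+1}$ is at most $(u_t\mu_t-\mu_t)/(u_t-1)=\mu_t$ if $u_t>1$, and it is $0$ if $u_t=1$. This proves the claim.

Let $I_t$ be the indicator of $s_{t+1}\in H_t$. There are $k$ centers and $k$ clusters, so $u_k=\sum_{t=1}^{k-1}I_t$, and hence $\Phi(U_k,S_k)\le u_k\mu_k=\sum_{t=1}^{k-1}I_t\mu_k$. By the claim and~\eqref{eq:covered},
\[
\EE[I_t\mu_k]\le\EE[I_t\mu_{t+1}]\le\EE[I_t\mu_t]
=\EE\left[\frac{w_t(H_t)}{w_t(P)}\cdot\frac{w_t(U_t)}{u_t}\right]
\le\frac{\EE[w_t(H_t)]}{k-t}\le\frac{8\alpha^2\OPT_k(P)}{k-t}.
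\]
The sum over $t$ is at most $8\alpha^2(\ln k+1)\OPT_k(P)$. Adding~\eqref{eq:covered} for $t=k$ proves the lemma.
\end{proof}

\subsection{Main Theorem for \urn Algorithm}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $c<9$, or if $N$ is at most the constant from Section~\ref{sec:prelim}, run plain \kmpp. It satisfies (i) exactly, and (iii) by Lemma~\ref{lem:approx} with $\alpha=1$. Its running time $O(ndk)$ satisfies (ii), because $n\le n^{81/c^2}$ in the first case and $k=O(1)$ in the second.

Otherwise run \urn. Its preprocessing succeeds with probability at least $1-1/n$ by Lemma~\ref{lem:keys}. Lemmas~\ref{lem:weights} and~\ref{lem:law} give (i). They also show that Lemma~\ref{lem:approx} applies with $\alpha=c^2$, which gives (iii).

For (ii), store the urn as one array of points per radius, together with the total weight $W$ of its tickets. To draw a ticket, pick a uniform number in $[0,W)$. Walk down the radii, starting from the largest one whose array is nonempty, and subtract the weight of each array until the number becomes negative. Then remove a uniform entry of that array. The arrays $j$ or more steps below the start weigh at most $2n4^{-j}W$ in total, so the walk has expected length $O(\log n)$. The starting radius only moves down, at total cost $O(|R|)$.

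There are at most $N$ iterations, and each spends expected time $O(d+\log n)$ on Lines~3 and~4. Line~5 costs $O(c^2d^2kT)$ in total expected time, by Lemma~\ref{lem:tests}. Lines~1 and~6 cost $O(N+k|R|T)$ in total. The sum of these terms is the bound in (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By the Johnson--Lindenstrauss lemma~\cite{JL,IM}, with probability at least $1-1/n$, a suitably scaled Gaussian map to $O(\log n)$ dimensions multiplies every squared distance in $P$ by a factor in $[1,2]$. Apply it in time $O(nd\log n)$. Then run the algorithm of Theorem~\ref{thm:main} on the image, with aspect ratio bound $2\Delta$, with $k=n$, and with $c$ so large that the exponent $O(1/c^2)$ is at most $\varepsilon$. The running time follows from (ii). The sampling weights satisfy the hypotheses of Lemma~\ref{lem:approx} for the original distances with $\alpha=2c^2$, and this bounds the expected cost of every prefix.
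\end{proof}

\end{document}
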